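# THE VALUATION RULE BY RESCALING: HOMOGENEITY FORWARD, CHAIN RULE BACKWARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a network's weights are generated from a latent vector of size $\varepsilon$, the gradient of each weight tensor scales as a power of $\varepsilon$. The *valuation rule* of Anonymous (2027) reads this power from the computation graph. It gives an upper bound in every admissible direction and, barring cancellation, the exact order in almost every direction. The original proof works through the node types three times: for leading terms, for Jacobians, and for a decomposition of latent space into analytic cells. We give a proof that does so once. After each node is divided by its assigned power, every operation is either analytic at $\varepsilon=0$ or linear once its signs are known. The backward rule is then the derivative of the forward rule, so the proof needs no Jacobian formulas, no recursion for leading coefficients and no cells. It gives the theorem at full strength, and it covers a case that the cell construction misses.

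## 1 INTRODUCTION

Shrink the input of a scale-invariant normalization $N$ by a factor $\varepsilon$, and its Jacobian grows by $1/\varepsilon$. One can see this by computing the Jacobian. It is quicker to differentiate the identity $N(\varepsilon x)=N(x)$, which needs no formula for $N$. The same shortcut works at every node of a network.

The setting is training through a *chart*, a frozen affine map from a latent vector into the weights of a *host* network. Anonymous (2027), hereafter the source, shows that a chart centred at zero reaches some operations only at high order in the latent scale. Its main theorem, Theorem 2 there, computes that order by two recursions on the graph, one forward and one backward.

The source proves the two recursions separately. A third induction then shows that the leading coefficient of the gradient is analytic on cells covering almost all directions. We obtain all three from one statement: *every value and every local Jacobian is an explicit power of $\varepsilon$ times a regular function*. Our scope is this theorem alone, and non-cancellation remains a hypothesis, as it is in the source. Our contributions are:

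- **We derive the backward rule from the forward one.** Its cases are instances of a single formula, obtained by differentiating a change of scale.
- **We prove the bound and its exactness together.** One induction with two cases gives both. The only outside fact beyond calculus, which the source also uses, is that a nonzero analytic function has a null zero set.
- **We cover activations whose leading input vanishes.** Their slopes are decided by higher-order terms, which the original cells do not record. Here they need no separate treatment.

## 2 RELATED WORK

**Frozen charts and functional order.** Li et al. (2018) trained in random subspaces to measure intrinsic dimension. Functional order, the valuation graph and the theorem proved here are due to Anonymous (2027), whose Appendix A.4 is the only earlier proof we know. We keep its last step, which applies the analytic zero-set theorem to the leading coefficient, and replace the argument leading to that step.

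**Homogeneity and symmetry.** Differentiating a scaling identity goes back to Euler. In networks it gives the inverse scaling of gradients under batch normalization (Ioffe & Szegedy, 2015; Arora et al., 2019). Kunin et al. (2021) apply it systematically to the symmetries of ReLU, normalization and softmax, and Cai et al. (2025) compose degrees of nearly homogeneous blocks. We use the device node by node with a separate exponent on each edge, a change of variables familiar as a weighted blow-up.

**Piecewise analytic programs.** Automatic differentiation is correct almost everywhere for programs built from analytic operations and branches (Lee et al., 2020; Mazza & Pagani, 2021). From this work we borrow the strategy of choosing a function class closed under every primitive. Kakade & Lee (2018, Lemma A.1) show that the limiting sign of an analytic function along a ray is locally constant around almost every direction. Our Lemma 1 is their argument, applied to functions analytic in scale and direction.

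## 3 THEORY

We state the rule (Section 3.1), introduce regular functions (Section 3.2), and rescale the graph (Section 3.3). A scalar example shows where signs matter (Section 3.4). The complete proof is Appendices A.1–A.3.

### 3.1 VALUATION: THE RULE TO BE PROVED

Fix a finite batch. A host is a finite directed acyclic graph ending in the logits $y$, with loss $\mathcal L=\lambda(y)$. Edges are counted with multiplicity. Each source node is a constant or a generated tensor
$$W_j=W_j^{(0)}+\operatorname{vec}^{-1}(C_j^\top z_j),$$
where $C_j$ has orthonormal rows. The tensor is *zero-base* if $W_j^{(0)}=0$.

The remaining nodes are multilinear maps, sums, entrywise activations, softmaxes and normalizations. An activation $\sigma$ is either positively homogeneous of degree one, or real analytic with $\sigma(0)=0$. A normalization sends $b$ to $N_\delta(\Pi b)$, where $\Pi$ is a centring projector or the identity, $\delta\ge0$ is fixed, and
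$$N_\delta(x)=x\big/\big(\operatorname{mean}(x^2)+\delta\big)^{1/2}.$$
At a softmax, $\Pi$ denotes centring along the softmax axis.

Write $J_{cb}$ for the Jacobian along an edge $b\to c$. As in the source's proof, the cotangents $\bar b=\partial\mathcal L/\partial b$ are those of backpropagation:
$$\bar y=\nabla\lambda(y),\qquad \bar b=\sum_{b\to c}J_{cb}^\top\,\bar c,\qquad \nabla_{z_\ell}\mathcal L=C_\ell\operatorname{vec}\bar W_\ell. \tag{1}$$
At a kink, $\sigma'(0)$ is any fixed number (Appendix A.4). Everything is evaluated at $z=\varepsilon u$ with $\varepsilon\downarrow0$. The *functional order* is
$$\operatorname{ord}_\ell(u)=\lim_{\varepsilon\downarrow0}\frac{\log\|\nabla_{z_\ell}\mathcal L(\varepsilon u)\|}{\log\varepsilon}.$$

**Definition 1 (Assigned powers).** Set $v=1$ on zero-base generated tensors and $v=0$ on the other source nodes. Set $\bar v(y)=0$ and $\bar v(b)=\min_{b\to c}\kappa(b,c)$. The remaining values of $v$, and those of $\kappa$, are in Table 1.

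| Node $c$ | $v(c)$ | $\kappa(b,c)$ | $m(b,c)$ |
|---|---|---|---|
| multilinear | $\sum_b v(b)$ | $\bar v(c)+\sum_{b'\ne b}v(b')$ | $v(b)$ |
| sum | $\min_b v(b)$ | $\bar v(c)$ | $v(c)$ |
| activation | $v(b)$ | $\bar v(c)$ | $v(b)$ |
| softmax | $0$ | $\bar v_\Pi(c)$ | $0$ |
| normalization, $\delta=0$ | $0$ | $\bar v(c)-v_\Pi(b)$ | $v_\Pi(b)$ |
| normalization, $\delta>0$ | $v_\Pi(b)$ | $\bar v(c)$ | $v_\Pi(b)$ |

Table 1: **The source's rule, with one column added for Section 3.3.** The last row is its "$\delta$ dominant" case, which we prove for every fixed $\delta>0$.

The *centred power* $v_\Pi(b)$ is the least power among the summands of $b$ after deleting those that $\Pi$ annihilates identically, such as a broadcast bias. Nested sums are expanded, and any other node is a single summand. The power $\bar v_\Pi(c)$ is defined likewise from the summands of $\bar c$ in Eq. (1), which carry the powers $\kappa$. Appendix A.4 covers finer ways of discarding terms. All forward powers are nonnegative integers.

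**Theorem 1 (Valuation rule; Theorem 2 of the source).** Let $\nabla\lambda$ be real analytic. Let $\mathcal U$ be the set of $u$ for which the coefficient of $\varepsilon^{v_\Pi(b)}$ in $\Pi b(\varepsilon u)$ is nonzero for each vector $b$ normalized with $\delta=0$. Let $W_\ell$ be a zero-base generated tensor.

(a) For every $u\in\mathcal U$,
$$\|\nabla_{z_\ell}\mathcal L(\varepsilon u)\|\le\|\partial\mathcal L/\partial W_\ell(\varepsilon u)\|=O\big(\varepsilon^{\bar v(W_\ell)}\big),$$
and there is a vector $\hat G_\ell(u)$ with $\nabla_{z_\ell}\mathcal L(\varepsilon u)=\varepsilon^{\bar v(W_\ell)}\big(\hat G_\ell(u)+O(\varepsilon)\big)$.

(b) If $\hat G_\ell$ vanishes identically on no open ball contained in $\mathcal U$ (*non-cancellation*), then $\operatorname{ord}_\ell(u)=\bar v(W_\ell)$ for almost every $u\in\mathcal U$.

The source takes $\mathcal U$ to have full measure, and then (b) holds for almost every $u$. It also assumes $\nabla\lambda$ bounded, which we do not need.

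### 3.2 REGULARITY: WHAT REMAINS AFTER THE POWER IS REMOVED

The theorem makes one claim about every direction and one about almost every direction. The next definition has a clause for each.

**Definition 2 (Regular function).** A function $f(\varepsilon,u)$ is *regular* if:

(i) for every $u_0\in\mathcal U$, $f(\varepsilon,u_0)$ is given by a convergent power series in $\varepsilon$ for small $\varepsilon>0$;

(ii) for almost every $u_0\in\mathcal U$, $f(\varepsilon,u)$ is given by a convergent power series in $(\varepsilon,u-u_0)$ for small $\varepsilon>0$ and all $u$ near $u_0$.

Write $\mathcal R$ for the regular functions, with tensors read entrywise, and $f(0,u)$ for the limit as $\varepsilon\downarrow0$. Polynomials in $(\varepsilon,u)$ are regular. Since analytic maps compose, $H(f)$ is regular whenever $f$ is regular and $H$ is analytic near $f(0,u)$ for every $u\in\mathcal U$. In particular $\mathcal R$ is closed under sums and products, so for integers $j,k$,
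$$\varepsilon^j\mathcal R\cdot\varepsilon^k\mathcal R\subseteq\varepsilon^{j+k}\mathcal R,\qquad \varepsilon^j\mathcal R+\varepsilon^k\mathcal R\subseteq\varepsilon^{\min(j,k)}\mathcal R. \tag{2}$$
One more closure property admits ReLU.

**Lemma 1 (Signs).** If a scalar function $f$ is regular, so is $\operatorname{sign}f$.

### 3.3 RESCALING: THE BACKWARD RULE IS THE DERIVATIVE OF THE FORWARD RULE

Write a node as $c=\phi\big((x_b)_b\big)$, where $x_b=b$ for each input, except that $x_b=\Pi b$ at a normalization. With $m$ from Table 1, rescale the inputs and the operation:
$$\xi_b=\varepsilon^{-m(b,c)}x_b,\qquad \Phi(\varepsilon,\xi)=\varepsilon^{-v(c)}\,\phi\big((\varepsilon^{m(b,c)}\xi_b)_b\big).$$
The definition of $\Phi$ and its derivative read
$$c=\varepsilon^{v(c)}\,\Phi(\varepsilon,\xi),\qquad \frac{\partial c}{\partial x_b}=\varepsilon^{v(c)-m(b,c)}\,\frac{\partial\Phi}{\partial\xi_b}(\varepsilon,\xi). \tag{3}$$
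The second exponent is the backward rule. Every row of Table 1 satisfies
$$\kappa(b,c)=\bar v(c)+v(c)-m(b,c), \tag{4}$$
with $\bar v_\Pi(c)$ in place of $\bar v(c)$ at a softmax. It remains to check that $\Phi$ and its derivative are regular.

**Proposition 1 (Factorization).** If $\nabla\lambda$ is real analytic, then at every node and on every edge,
$$c\in\varepsilon^{v(c)}\mathcal R,\qquad J_{cb}\in\varepsilon^{v(c)-m(b,c)}\mathcal R,\qquad \bar c\in\varepsilon^{\bar v(c)}\mathcal R.$$

Applied to $\bar W_\ell$, clause (i) of Definition 2 gives Theorem 1(a), and clause (ii) gives Theorem 1(b).

### 3.4 AN EXACTLY SOLVABLE CASE

Take a scalar generated weight $W=z$, a frozen bias $\beta=0$, the logit $y=\sigma(W+\beta)$ and the loss $\lambda(y)=y$. Let $\sigma$ be the leaky ReLU with slopes $1$ and $\tfrac12$. The rule gives $v(W+\beta)=0$ and $\bar v(W)=0$. The coefficient of $\varepsilon^0$ in the pre-activation is identically zero, yet
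$$\hat G(u)=1\quad(u>0),\qquad \hat G(u)=\tfrac12\quad(u<0).$$
Non-cancellation holds and the order is zero, as the theorem says.

The source, however, splits cells only by leading coefficients that are not identically zero. Here it keeps the single cell $\mathbb R$, on which $\hat G$ is not analytic. A term that is negligible in the forward pass still selects the slope used in the backward pass. Lemma 1 takes the sign of the whole pre-activation, so it includes this case.

## 4 COMPARISON

The two proofs start from the same graph and end with the same zero-set theorem. Table 2 lists what lies between.

| Task | Source, Appendix A.4 | This proof |
|---|---|---|
| Forward powers | leading term and remainder for each node type | one induction, two cases |
| Backward powers | each local Jacobian examined, with formulas for softmax and normalization | Eqs. (3) and (4), and the fact that a softmax sums to one |
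| Analyticity of $\hat G_\ell$ | a further induction, refining a family of cells at each homogeneous activation | the same induction, through Lemma 1 |
| Relative remainder | $o(1)$ | $O(\varepsilon)$ |

Table 2: **The two proofs, step by step.**

The added cost is Definition 2 and the one-paragraph Lemma 1. They also yield a convergent expansion in integer powers of $\varepsilon$. Hence the gap to the next exponent, which the source's Proposition 3 assumes positive when bounding fitted slopes, is at least one.

## 5 CONCLUSION

The valuation rule is a change of scale. Its forward powers make each operation regular at the origin, and its backward powers record the effect of that change on derivatives. Analytic operations and signs both preserve regularity, so one argument gives the upper bound in every admissible direction and, under non-cancellation, equality in almost every one.

## AI USE STATEMENT

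The text and proofs were produced by an AI model, Claude. They have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

No claim depends on computation or on a lemma of the source. The one external theorem is stated at the start of Appendix A.

## REFERENCES

Anonymous. Intrinsic dimension in frozen weight space: Distortion at solution, collapse at origin. Under review at *International Conference on Learning Representations (ICLR)*, 2027.

Sanjeev Arora, Zhiyuan Li, and Kaifeng Lyu. Theoretical analysis of auto rate-tuning by batch normalization. In *International Conference on Learning Representations (ICLR)*, 2019.

Yuhang Cai, Kangjie Zhou, Jingfeng Wu, Song Mei, Michael Lindsey, and Peter L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *arXiv:2502.16075*, 2025.

Sergey Ioffe and Christian Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. In *International Conference on Machine Learning (ICML)*, 2015.

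Sham Kakade and Jason D. Lee. Provably correct automatic subdifferentiation for qualified programs. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2018. arXiv:1809.08530.

Daniel Kunin, Javier Sagastuy-Brena, Surya Ganguli, Daniel L. K. Yamins, and Hidenori Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. In *International Conference on Learning Representations (ICLR)*, 2021.

Wonyeol Lee, Hangyeol Yu, Xavier Rival, and Hongseok Yang. On correctness of automatic differentiation for non-differentiable functions. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2020.

Chunyuan Li, Heerad Farkhoor, Rosanne Liu, and Jason Yosinski. Measuring the intrinsic dimension of objective landscapes. In *International Conference on Learning Representations (ICLR)*, 2018.

Damiano Mazza and Michele Pagani. Automatic differentiation in PCF. *Proceedings of the ACM on Programming Languages*, 5(POPL), 2021.

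Boris S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107, 2020. arXiv:1512.07276.

## A PROOFS AND TECHNICAL CONDITIONS

Appendices A.1–A.3 prove the theorem, and Appendix A.4 comments on the conventions in its statement. We use one classical fact (Mityagin, 2020).

**(Z)** *A real-analytic function on a connected open subset of $\mathbb R^d$ either vanishes identically or is nonzero almost everywhere.*

### A.1 Proof of Lemma 1

Cover the points where (ii) holds by countably many open balls $B$, on each of which $f$ is given by one convergent power series for $0<\varepsilon<r_B$. If that series is zero, then $\operatorname{sign}f=0$ there. Otherwise, factoring out the largest possible power of $\varepsilon$ gives $f=\varepsilon^kg$, with $g$ analytic and $g(0,\cdot)\not\equiv0$ on $B$. By (Z), $g(0,u_1)\ne0$ for almost every $u_1\in B$. By continuity, $\operatorname{sign}f$ is then constant for small $\varepsilon>0$ and $u$ near $u_1$. This proves (ii). The same factorization with $u$ held fixed proves (i). ∎

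### A.2 Proof of Proposition 1

**Values and Jacobians.** Proceed in topological order. Each source node is $\varepsilon^{v}$ times a polynomial in $(\varepsilon,u)$. At any other node $c$, the rescaled input $\xi$ is regular by induction and Eq. (2). Indeed, at a normalization every summand of $b$ that survives $\Pi$ has power at least $v_\Pi(b)=m(b,c)$, and elsewhere $v(b)\ge m(b,c)$. By Eq. (3), and since $\Pi$ is constant, it suffices to show that $\Phi(\varepsilon,\xi)$ and $\partial_\xi\Phi(\varepsilon,\xi)$ are regular.

*Case 1: a positively homogeneous activation.* Here $\Phi=\sigma$ and, entrywise, $\sigma(\xi)=\sigma'(\xi)\,\xi$. The slope $\sigma'(\xi)$ depends only on $\operatorname{sign}\xi\in\{-1,0,1\}$, so it is a polynomial in $\operatorname{sign}\xi$. Lemma 1 gives both claims.

*Case 2: any other node.* We check that $\Phi$ is analytic near $(0,\xi(0,u))$ for every $u\in\mathcal U$. Its derivative is then analytic there too, and both claims follow by composition.

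- For a multilinear map, a sum, a softmax or $N_0$, the powers of $\varepsilon$ cancel and $\Phi=\phi$. These maps are analytic, except for $N_0$ at the zero vector, which the definition of $\mathcal U$ excludes.
- For an analytic activation or $N_\delta$ with $\delta>0$, the analytic function $\phi(t\xi)$ vanishes at $t=0$. Hence $\psi(t,\xi)=\phi(t\xi)/t$ extends analytically to $t=0$. Since $m(b,c)=v(c)$ is a nonnegative integer, $\Phi(\varepsilon,\xi)=\psi(\varepsilon^{v(c)},\xi)$ is analytic.

**Cotangents.** The logits are regular, so $\bar y=\nabla\lambda(y)\in\mathcal R$. In reverse topological order, Eqs. (2) and (4) give
$$J_{cb}^\top\bar c\in\varepsilon^{\kappa(b,c)}\mathcal R,\qquad\text{and hence}\qquad \bar b=\sum_{b\to c}J_{cb}^\top\bar c\in\varepsilon^{\bar v(b)}\mathcal R.$$
At a softmax we first replace $\bar c$ by $\Pi\bar c$, which lies in $\varepsilon^{\bar v_\Pi(c)}\mathcal R$ because its surviving summands do. The replacement is valid because the outputs sum to one, so $J_{cb}^\top$ annihilates anything constant along the softmax axis. ∎

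### A.3 Proof of Theorem 1

(a) By Proposition 1, $\varepsilon^{-\bar v(W_\ell)}\bar W_\ell$ is regular. By Eq. (1), so is $G=\varepsilon^{-\bar v(W_\ell)}\nabla_{z_\ell}\mathcal L$. Clause (i) and $\|C_\ell\|_{\mathrm{op}}=1$ give the bound and the expansion, with $\hat G_\ell(u)=G(0,u)$.

(b) At almost every $u_0\in\mathcal U$, clause (ii) holds for $G$ and for the finitely many rescaled inputs of normalizations with $\delta=0$. On a small ball around $u_0$, the function $\hat G_\ell$ is therefore analytic, and those inputs stay nonzero at $\varepsilon=0$, so the ball lies in $\mathcal U$. By non-cancellation and (Z), $\hat G_\ell\ne0$ almost everywhere on the ball. Countably many such balls cover almost all of $\mathcal U$. Wherever $\hat G_\ell(u)\neq0$, part (a) gives
$$\log\|\nabla_{z_\ell}\mathcal L(\varepsilon u)\|=\bar v(W_\ell)\log\varepsilon+O(1),$$
so $\operatorname{ord}_\ell(u)=\bar v(W_\ell)$. ∎

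### A.4 Conventions in the Statement

**Centred powers.** The source describes these in words, as discarding leading terms that are constant along an axis. The proof above works for every way of doing so that gives integer powers with $\Pi b=O(\varepsilon^{v_\Pi(b)})$ and $\Pi\bar c=O(\varepsilon^{\bar v_\Pi(c)})$ on $\mathcal U$. Discarding initial Taylor terms annihilated by $\Pi$ is one example.

The reason is that a regular $f$ which is $O(\varepsilon^k)$ for every $u\in\mathcal U$ lies in $\varepsilon^k\mathcal R$. Clause (i) is immediate. For (ii), take the balls of Appendix A.1 and ignore those meeting $\mathcal U$ in a null set. On each remaining ball, the first $k$ coefficients in $\varepsilon$ vanish on a non-null set, and hence identically by (Z). If centring leaves no term at all, any nonnegative integer can serve as the centred power.

**Kinks.** For almost every $u\in\mathcal U$ and small $\varepsilon$, Eq. (1) gives the classical latent gradient, whatever value is chosen for $\sigma'(0)$. By the proof of Lemma 1, all pre-activation signs are constant on a neighbourhood of $z=\varepsilon u$. There the host agrees with the analytic host obtained by freezing its slopes, and the two have the same backward pass.

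**The measure of $\mathcal U$.** Full measure is an assumption on the host. For the scalar host $N_0(\operatorname{ReLU}(z))$ with $\Pi=I$, we have $\mathcal U=(0,\infty)$. Theorem 1 is stated relative to $\mathcal U$, so it applies with or without that assumption.
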